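# Linear Matroid Parity: A Pseudo-Deterministic Parallel Algorithm for Search

Claude

*Autonomous unpublished manuscript*

## Abstract

In the linear matroid parity problem, we are given pairs of vectors and must choose some of the pairs so that together they form a basis. The problem contains both linear matroid intersection and matching in general graphs. Ghosh and Gurjar [9] gave a pseudo-deterministic NC algorithm for linear matroid intersection and left linear matroid parity open. The intersection problem has since been placed in NC [5], but that result covers neither parity nor non-bipartite matching.

We give a pseudo-deterministic NC algorithm for linear matroid parity over the rationals and over finite fields of polynomial size. Given polynomially bounded weights, it outputs one fixed solution of minimum weight with high probability.

We also show that the result does not extend to matroids given by an oracle. For matroid parity on $m$ pairs, a pseudo-deterministic reduction from search to weighted-decision with polynomially many queries per round needs $\Omega(m/\log m)$ rounds. This bound is tight, while two rounds suffice for a randomized reduction.

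**Keywords and phrases** Linear Matroid Parity, Matroid Matching, Parallel Complexity, Pseudo-deterministic NC

## 1 Introduction

A fast parallel algorithm for a search problem has to make all its processors work towards the same solution. The usual way is to draw random weights, under which one solution stands out. The output then changes with the random bits. This paper asks when that dependence can be removed, for the following problems.

- **Matching:** find a perfect matching in a graph.
- **Linear Matroid Intersection:** given two matrices with $m$ columns, find a set of indices that selects a basis in both.
- **Linear Matroid Parity (or Matching):** given $a_1,b_1,\dots,a_m,b_m\in\mathbb F^{2n}$, find $B\subseteq[m]$ such that the vectors $a_i,b_i$ for $i\in B$ form a basis. Such a set is called a *parity base*.

The first two problems reduce to the third.

### Reductions from search to weighted-decision

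The *weighted-decision* version asks whether some solution has weight at most a given target, where the weights are small. Lovász's algebraic method [18] and its weighted form [4] answer this question in randomized NC (RNC) for all three problems. The Isolation Lemma [22] gives a randomized reduction from search to weighted-decision, so the search versions are in RNC as well [22, 23].

### Derandomization

Partial derandomizations of the Isolation Lemma gave quasi-NC algorithms for bipartite matching [7], linear matroid intersection [14], general matching [26], and the fractional relaxation of linear matroid parity [13]. Recently, Chatterjee, Ghosh, Gurjar, Raj and Thierauf [5] showed that bipartite matching and linear matroid intersection are in NC, including their weighted and search versions.

### Pseudo-determinism

A randomized algorithm is *pseudo-deterministic* [8] if every input has one output that the algorithm returns with high probability. Pseudo-deterministic NC algorithms were given for bipartite matching by Goldwasser and Grossman [11], for general matching by Anari and Vazirani [1], and for linear matroid intersection by Ghosh and Gurjar [9]. The last of these rests on a pseudo-deterministic reduction from search to weighted-decision for the intersection of arbitrary matroids. Ghosh, Gurjar and Raj [10] later made the reduction deterministic.

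Ghosh and Gurjar list linear matroid parity as open. They also ask for the most general setting in which such reductions exist. We give a pseudo-deterministic NC algorithm for linear matroid parity, and we show that no such reduction exists for general matroid parity.

### Our contributions

Throughout, $N$ is the input length. Weights are nonnegative integers written in unary. The field is $\mathbb Q$ or a finite field of size polynomial in $N$.

Given weight functions $w_1,\dots,w_\ell$, a parity base is *lexicographically minimum* if it minimizes $w_1$, subject to that minimizes $w_2$, and so on. These bases form a face of the convex hull of all parity bases. Our first step is to describe such a face without using any inequalities.

▶ **Theorem 1** (Informal version of Theorem 10)**.** *Over a sufficiently large finite field of polynomial size, the generating polynomial of the lexicographically minimum parity bases has a description of polynomial size from which it can be evaluated in NC. A randomized algorithm finds such a description in time $(\ell+1)\log^{O(1)}N$ with $N^{O(1)}$ processors.*

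The number of processors stays polynomial as $\ell$ grows. Merging the objectives into a single weight function would instead produce weights as large as $N^{\Theta(\ell)}$.

Our second step shows that $O(\log^3m)$ further explicit objectives halve the dimension of the face. Together the two steps give the main result.

▶ **Theorem 2.** *Over $\mathbb Q$ and over finite fields of polynomial size, there is a pseudo-deterministic NC algorithm that finds a minimum weight parity base for unary weights, or reports that no parity base exists. More generally, given $\ell\ge0$ unary weight functions, a lexicographically minimum parity base can be found pseudo-deterministically in time $(\ell+1)\log^{O(1)}N$ with $N^{O(1)}$ processors.*

Theorem 2 contains the pseudo-deterministic NC results of [11, 1, 9]. For the special case of linear matroid intersection, the deterministic algorithm of [5] is stronger. For linear matroid parity, we know of no earlier pseudo-deterministic NC algorithm, even without weights.

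The theorem also yields a largest independent collection of pairs. Give the input pairs weight $0$, and add every pair of standard basis vectors with weight $1$.

### General Matroid Parity

Now let an arbitrary matroid on $2m$ elements be given by an oracle, with its elements grouped into $m$ pairs. A parity base is a base that is a union of pairs. The two-round randomized reduction from search to weighted-decision still works here. In contrast with matroid intersection, it cannot be made pseudo-deterministic.

▶ **Theorem 3.** *Suppose a pseudo-deterministic algorithm, with success probability at least $2/3$, finds a parity base in every matroid on $m\ge2$ pairs that has one. Suppose it uses $r$ rounds, each with at most $q$ independence, rank or weighted-decision queries, where the weights may be arbitrary. Then*
$$(q+1)^r\ \ge\ \frac23\binom{m}{\lfloor m/2\rfloor}.$$
*In particular, $q=m^{O(1)}$ forces $r=\Omega(m/\log m)$. A deterministic algorithm achieves $r=O(m/\log m)$ with polynomially many queries.*

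### Discussion

Whether linear matroid parity is in NC is not settled here. Our algorithm evaluates Pfaffians at random points, so it is not a reduction to the weighted-decision problem. It would be interesting to find a deterministic reduction of that kind in the linear case. We have made no attempt to optimize the exponents or the constants, and one of the constants is very large.

## 2 Previous works

The algorithms of [11, 9] maintain a face of the solution polytope and alternate between two steps.

1. *Shrink the face.* They add a small weight function of lower priority, chosen to give nonzero weight to all short cycles of a graph associated with the face. This idea comes from [7, 14].
2. *Keep the weights small.* They compute the tight constraints of the new face and use them to replace the combined weight function by a small one.

For general graphs, Anari and Vazirani [1] similarly work with the tight odd cuts, which can be computed by the method of Cygan, Gabow and Sankowski [6].

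Both steps depend on an inequality description of the polytope, and we know of none for parity bases. Even the weighted parity algorithm of Iwata and Kobayashi [15] works without an LP formulation. We therefore replace both steps. From [15] we use only an existence statement, Theorem 5 below, and only in the analysis.

## 3 Proof techniques

### 3.1 Proof idea of Theorem 1

The parity bases are the monomials of a Pfaffian $f$. Passing to a face amounts to keeping the terms of least weight in $f$. One such step can be done by interpolation, but it multiplies the cost of evaluating the polynomial by a polynomial factor. We undo this growth after every step.

As a polynomial in any seven of its variables, $f$ has $128$ coefficients, and these depend on only $92$ parameters. Hence they satisfy an algebraic relation of constant degree. Such relations survive when we pass to a face, and they can be learned from random evaluations. They determine each derivative of order seven, locally, from the derivatives of lower order. Newton iteration then evaluates the polynomial anywhere from its low-order derivatives at one point.

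Recovering a polynomial from a differential equation and a few initial values is an idea used by Kopparty [17] and by Guo, Kumar, Saptharishi and Solomon [12]. Aravind et al. [2] learn read-once determinants from black-box access. Here we need a parallel procedure that applies to every face of a Pfaffian and can be iterated.

### 3.2 Proof idea of Theorem 2

If the current face has dimension $d$, then some $d$ coordinates determine its vertices. We put Vandermonde weights on these coordinates, so that no short integer vector is orthogonal to all the new weight functions. We claim that the dimension drops to at most $d/2$.

By [15], the new face lies in a projection of a face of a perfect matching polytope. In that graph we consider, for each vertex, the best matching that misses it. The potentials we obtain from these matchings are those of [6].

A rank argument shows that these matchings have at most $2|J|+1$ traces on any edge set $J$. By a standard packing argument, they fall into few clusters of small Hamming radius. A heavy-path decomposition [25] of the blossoms then shows that the directions of the face are spanned by "ties" between few clusters. Many independent ties would contain a short cycle, as in [7], and our weights rule this out.

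## 4 Preliminaries

We identify sets with their indicator vectors and write $x^B=\prod_{i\in B}x_i$. The projection onto the coordinates in $I$ is $\pi_I$. For a set of vectors, $\dim$ is its affine dimension over $\mathbb Q$. Logarithms are to base $2$. Skew-symmetric matrices have zero diagonal. By adding pairs of zero vectors, we may assume $m\ge7$.

Let $A_B$ be the matrix with columns $a_i,b_i$ for $i\in B$. It is well known [18, 4] that
$$f_0:=\operatorname{Pf}\Big(\sum_{i=1}^m x_i(a_ib_i^{\top}-b_ia_i^{\top})\Big)=\sum_{B\text{ parity base}}\pm\det(A_B)\,x^B. \tag{1}$$
Pfaffians, ranks and solutions of linear systems are computable in NC [20, 21, 3].

For a multilinear polynomial $f$, let $\operatorname{supp}f$ be the family of sets $B$ such that $x^B$ occurs in $f$. Let $\partial_Tf$ be the derivative with respect to all the variables in $T$. For $f\neq0$, the *initial form* $\operatorname{in}_wf$ is the sum of the terms of least $w$-weight. Thus the support of $\operatorname{in}_{w_\ell}\cdots\operatorname{in}_{w_1}f_0$ is the family of lexicographically minimum parity bases.

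▶ **Fact 4.** *Evaluate $\nu$ polynomials of degree at most $\delta$ over a finite field $\mathbb K$ at $\nu$ independent random points. With probability at least $1-\nu\delta/|\mathbb K|$, the $\nu$ vectors of values have exactly the same linear dependencies as the polynomials.*

**Proof.** Take a maximal independent subset of the polynomials, of size $\nu'$. The determinant of their values at $\nu'$ symbolic points is a nonzero polynomial of degree at most $\nu\delta$. Apply the Schwartz–Zippel lemma. ◀

▶ **Theorem 5** (Iwata and Kobayashi [15])**.** *Consider a linear matroid parity instance over any field that has a parity base, and let $w\in\mathbb R^m$. There is a graph $\Gamma$ with distinct edges $e_1,\dots,e_m$ such that the following hold, where $e_i$ has weight $w(i)$ and all other edges have weight $0$.*

*(a) For every parity base $B$, some perfect matching $M$ of $\Gamma$ satisfies $\{i:e_i\notin M\}=B$.*

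*(b) Every perfect matching of $\Gamma$ has weight at most $w([m])-\min_Bw(B)$, where the minimum is over parity bases.*

This statement is contained in the optimality proof of [15], and we indicate where, using the numbering of the arXiv version. The algorithm there ends with a parity base and feasible dual variables. From these, the proof of Theorem 6.1 builds a skew-symmetric matrix $\Phi_A^*(\theta)$. Pair $i$ contributes the entry $\pm\tau_i\theta^{w(i)}$ and its mirror image, and all other entries are constants. The graph $\Gamma$ is the support graph $\Gamma^*$ of this matrix.

The proofs of Claim 6.2 and Lemma 2.1 show that $\operatorname{Pf}\Phi_A^*(\theta)$ has a nonzero term $\prod_{i\notin B}\tau_i\theta^{w(i)}$ for each parity base $B$. This gives (a). Claim 6.3 gives a feasible dual solution of the perfect matching LP of $\Gamma^*$, and its objective value is the bound in (b).

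## 5 A succinct description of a face

In this section $\mathbb K$ is a finite field and $k=7$. Fix an absolute constant $D$ with
$$\binom{D+128}{128}>\binom{15D+92}{92}.$$
For a multilinear $f\in\mathbb K[x_1,\dots,x_m]$ and $S\subseteq[m]$, write $f=\sum_{T\subseteq S}f_{S,T}\,x^T$, where each $f_{S,T}$ involves only variables outside $S$.

Call $f$ *tame* if for every $S$ of size $k$ there is a nonzero $R\in\mathbb K[Y_T:T\subseteq S]$ of degree at most $D$ with $R\big((f_{S,T})_T\big)=0$. We call such an $R$ a *relation* for $S$.

▶ **Lemma 6.** *The Pfaffian $f_0$ is tame.*

**Proof.** Fix $S$. Let $U$ be the $2n\times2k$ matrix with columns $a_i,b_i$ for $i\in S$. Let $X$ be block diagonal with blocks $\left(\begin{smallmatrix}0&x_i\\-x_i&0\end{smallmatrix}\right)$ for $i\in S$. Let $Z$ be a $2n\times2n$ skew-symmetric matrix of new indeterminates, and put $C=U^\top Z^{-1}U$, which is skew-symmetric. Then
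$$\det(Z+UXU^\top)=\det Z\cdot\det(I+XC)=\det Z\cdot\det\begin{pmatrix}X&I\\-I&C\end{pmatrix}.$$
Taking square roots gives
$$\operatorname{Pf}(Z+UXU^\top)=\lambda\operatorname{Pf}\begin{pmatrix}X&I\\-I&C\end{pmatrix},\qquad\lambda=\pm\operatorname{Pf}Z.$$

The right side is multilinear in $(x_i)_{i\in S}$. Its $128$ coefficients are fixed polynomials of degree at most $15$ in $92$ quantities, namely $\lambda$ and the $91$ entries of $C$ above the diagonal. By the choice of $D$, the monomials of degree at most $D$ in these $128$ polynomials are linearly dependent over $\mathbb K$.

So some nonzero $R$ of degree at most $D$ vanishes on the coefficients of $\operatorname{Pf}(Z+UXU^\top)$. This is a polynomial identity in the entries of $Z$. Substitute $Z=\sum_{i\notin S}x_i(a_ib_i^\top-b_ia_i^\top)$. ◀

▶ **Lemma 7.** *If $f\ne0$ is tame and $w\in\mathbb Z_{\ge0}^m$, then $\operatorname{in}_wf$ is tame.*

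**Proof.** Let $\mu$ be the least weight of a term of $f$. Put $F(x,t)=t^{-\mu}f(t^{w(1)}x_1,\dots,t^{w(m)}x_m)$. This is a polynomial, and $F(x,0)=\operatorname{in}_wf$.

Let $R$ be a relation of $f$ for $S$. Then $R\big((t^{\mu-w(T)}Y_T)_T\big)$ vanishes at $Y_T=F_{S,T}$. Multiply it by the power of $t$ that makes it a polynomial not divisible by $t$, and set $t=0$. The result is a nonzero relation of $\operatorname{in}_wf$ of degree at most $D$. ◀

A *description* of a multilinear polynomial $f$ consists of the following data.

- A point $\alpha\in\mathbb K^m$, and the values $\gamma_T=\partial_Tf(\alpha)$ for all $|T|\le k$.
- For each $S$ of size $k$, a polynomial $G_S$ of degree at most $(k+1)D$ in the variables $x_S=(x_i)_{i\in S}$ and $(z_T)_{T\subseteq S}$, such that
$$G_S\big(x_S,(\partial_Tf)_{T\subseteq S}\big)=0\quad\text{and}\quad\frac{\partial G_S}{\partial z_S}\big(\alpha_S,(\gamma_T)_{T\subseteq S}\big)\ne0. \tag{2}$$

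A description has $O(m^7)$ field elements, regardless of how $f$ was obtained.

▶ **Lemma 8.** *A description of a tame $f$ can be computed in RNC from one batch of $O(m^7)$ evaluations of $f$. The failure probability is $O(m^8/|\mathbb K|)$.*

**Proof.** Treat all sets $S$ in parallel. The values of the $f_{S,T}$ at a point are obtained from $2^k$ evaluations of $f$, by letting $x_S$ range over $\{0,1\}^S$. Apply Fact 4 to the constantly many monomials of degree at most $D$ in the $f_{S,T}$. Linear algebra then gives a relation $R$ for $S$ of least possible degree.

Some partial derivative of $R$ is a nonzero polynomial. Otherwise, since $\mathbb K$ is finite, $R$ would be a $p$-th power for $p=\operatorname{char}\mathbb K$, and its root would be a relation of smaller degree. By the minimality of the degree, this partial derivative does not vanish at $(f_{S,T})_T$.

Since $f$ is multilinear,
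$$f_{S,T}=\sum_{T\subseteq U\subseteq S}\partial_Uf\cdot\prod_{i\in U\setminus T}(-x_i).$$
Obtain $G_S$ from $R$ by substituting $\sum_{T\subseteq U\subseteq S}z_U\prod_{i\in U\setminus T}(-x_i)$ for each $Y_T$. The first condition in (2) holds. At $z_U=\partial_Uf$, the derivative $\partial G_S/\partial z_S$ equals
$$\sum_{T\subseteq S}\frac{\partial R}{\partial Y_T}\big((f_{S,U})_U\big)\prod_{i\in S\setminus T}(-x_i).$$
In each summand the first factor does not involve $x_S$, the products are distinct monomials in $x_S$, and some first factor is nonzero. So the sum is a nonzero polynomial of degree $O(m)$.

A random $\alpha$ therefore satisfies the second condition in (2) for all $S$, except with probability $O(m^8/|\mathbb K|)$. Each $\gamma_T$ is an alternating sum of $2^{|T|}$ values of $f$. ◀

▶ **Lemma 9.** *Given a description of $f$ and a point $\beta\in\mathbb K^m$, the value $f(\beta)$ can be computed deterministically in NC.*

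**Proof.** Let $s$ be an indeterminate. For $0\le j\le m$, define $\xi^j\in\mathbb K[s]^m$ by $\xi^j_i=\alpha_i+s(\beta_i-\alpha_i)$ for $i\le j$, and $\xi^j_i=\alpha_i$ for $i>j$. For $|T|\le k$, put $z^*_{T,j}=\partial_Tf(\xi^j)$. By multilinearity and (2), $z^*$ solves the system
$$\begin{aligned}
z_{T,0}-\gamma_T&=0&&(|T|<k),\\
z_{T,j}-z_{T,j-1}&=0&&(|T|<k,\ j\in T),\\
z_{T,j}-z_{T,j-1}-s(\beta_j-\alpha_j)\,z_{T\cup\{j\},\,j-1}&=0&&(|T|<k,\ j\in[m]\setminus T),\\
G_S\big(\xi^j_S,(z_{T,j})_{T\subseteq S}\big)&=0&&(|S|=k,\ 0\le j\le m).
\end{aligned}$$
Write the system as $\mathcal E(z)=0$. It has one equation for each of its $O(m^8)$ unknowns. We know $z^*$ modulo $s$, since $z^*_{T,j}\equiv\gamma_T$.

Order the unknowns by $j$, and for equal $j$ by $|T|$. If $z\equiv z^*\pmod s$, then the Jacobian $\mathcal J(z)$ is triangular modulo $s$. Its diagonal entries are ones and the nonzero values in (2). Hence $\mathcal J(z)$ is invertible over $\mathbb K[[s]]$.

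Suppose $z\equiv z^*\pmod{s^e}$ with $e\ge1$. Then
$$0=\mathcal E(z^*)\equiv\mathcal E(z)+\mathcal J(z)(z^*-z)\pmod{s^{2e}},$$
so $z-\mathcal J(z)^{-1}\mathcal E(z)\equiv z^*\pmod{s^{2e}}$. Thus $O(\log m)$ Newton steps give $z^*$ modulo $s^{m+1}$.

Each step is in NC: invert $\mathcal J(z)$ modulo $s$, and lift the inverse by a geometric series truncated at $s^{m+1}$. Finally, $z^*_{\emptyset,m}=f(\alpha+s(\beta-\alpha))$ has degree at most $m$, so we know it exactly. Evaluate it at $s=1$. ◀

▶ **Theorem 10.** *Let $m,W\le N$ and $mW<|\mathbb K|\le N^{O(1)}$. Each of the following can be computed in RNC with failure probability $O(m^8/|\mathbb K|)$:*

*(a) a description of $f_0$, given the input vectors over $\mathbb K$;*

*(b) a description of $\operatorname{in}_wf$, given $w\in\{0,\dots,W\}^m$ and a description of a tame $f\ne0$.*

*Consequently, if $f_0\neq0$, a description of $\operatorname{in}_{w_\ell}\cdots\operatorname{in}_{w_1}f_0$ for $\ell\le N$ such weight functions can be computed in time $(\ell+1)\log^{O(1)}N$ with $N^{O(1)}$ processors. The failure probability is $O((\ell+1)m^8/|\mathbb K|)$.*

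**Proof.** Part (a) follows from Lemmas 6 and 8.

For (b), let $\beta\in\mathbb K^m$. The polynomial $f(t^{w(1)}\beta_1,\dots,t^{w(m)}\beta_m)$ has degree at most $mW$ in $t$. We can compute it in NC by Lemma 9 and interpolation. For a random $\beta$, its lowest exponent is the least weight $\mu$ of a term of $f$, except with probability $m/|\mathbb K|$. For every $\beta$, its coefficient of $t^\mu$ is $(\operatorname{in}_wf)(\beta)$. So we can evaluate $\operatorname{in}_wf$ in NC, and Lemmas 7 and 8 apply.

For the last statement, iterate (b). Each iteration reads only the previous description, which has $O(m^7)$ field elements. ◀

## 6 Halving the dimension of a face

Set
$$L=\lceil\log(2m+1)\rceil,\qquad\rho=28L^2,\qquad g=12\rho L.$$
Balls are taken in the $\ell_1$ norm. We say that integer weight functions $u_1,\dots,u_g$ are *separating on $I$* if they vanish outside $I$ and, for every nonzero $z\in\mathbb Z^I$ with $\|z\|_1\le g$, some $u_h(z)$ is nonzero. A *tie* of a set $X\subseteq\mathbb Z^I$ is a vector $x-x'$ with $x,x'\in X$ and $u_h(x)=u_h(x')$ for all $h$.

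### 6.1 Three lemmas

▶ **Lemma 11.** *Let $G=(V,E)$ be a graph in which $G-v$ has a perfect matching for every $v$. Give the edges weights under which distinct edge sets have distinct weights. Let $M_v$ be the heaviest perfect matching of $G-v$. Then for every $J\subseteq E$,*
$$|\{M_v\cap J:v\in V\}|\le2|J|+1.$$

**Proof.** The Tutte matrix of $G$ has odd order and rank $|V|-1$. Its kernel contains a vector $P$ in which $P_v$ is, up to sign, the Pfaffian of the Tutte matrix of $G-v$. The unique heaviest term of $P_v$ is $\pm x^{M_v}$.

Let $\mathbb L=\mathbb Q(x_e:e\notin J)$. Delete the at most $2|J|$ rows indexed by endpoints of edges in $J$. The remaining matrix has entries in $\mathbb L$. Its kernel has dimension at most $2|J|+1$ and has a basis with entries in $\mathbb L$. Expand $P$ in this basis. Every $P_v$ then lies in the $\mathbb L$-span of the same $2|J|+1$ or fewer coefficients.

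Now let $v_1,\dots,v_t$ be vertices with distinct traces $M_{v_i}\cap J$. Let $Q_1,\dots,Q_t\in\mathbb Q[x_e:e\notin J]$ be not all zero. For $Q_i\neq0$, every heaviest monomial of $Q_iP_{v_i}$ has $J$-part $x^{M_{v_i}\cap J}$. These parts are distinct, so the heaviest terms of $\sum_iQ_iP_{v_i}$ do not cancel. Hence the $P_{v_i}$ are independent over $\mathbb L$, and $t\le2|J|+1$. ◀

The next lemma is the usual sampling bound for set systems with few traces, which goes back to Dudley; see [27] for a sharper form.

▶ **Lemma 12.** *Let $\mathcal S$ be a family of subsets of a set $I$, where $\rho<|I|\le m$. Suppose $\mathcal S$ has at most $2|J|+1$ traces on each $J\subseteq I$. Then $\mathcal S$ is covered by at most $7L|I|/\rho$ balls of radius $\rho$.*

**Proof.** Take a maximal subfamily with pairwise distances greater than $\rho$. The balls of radius $\rho$ around its members cover $\mathcal S$. It has at most $2m+1\le2^L$ members.

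Sample $t=\lceil2L|I|/\rho\rceil$ elements of $I$ independently. Two given members agree on the sample with probability at most $(1-\rho/|I|)^t\le e^{-2L}$. There are fewer than $2^{2L}$ pairs, so some sample distinguishes all the members. Their number is therefore at most $2t+1\le7L|I|/\rho$. ◀

▶ **Lemma 13.** *Let $u_1,\dots,u_g$ be separating on $I$. Suppose $X\subseteq\mathbb Z^I$ is covered by $\kappa$ balls of radius $3\rho$, where $1\le\kappa\le2^L$. Then the ties of $X$ span a space of dimension less than $2\kappa$.*

**Proof.** Assign each point of $X$ to one ball that contains it. Suppose there are $2\kappa$ linearly independent ties. View each tie $x-x'$ as an edge between the balls of $x$ and $x'$.

This gives a multigraph with $\kappa$ vertices and $2\kappa$ edges. Repeatedly deleting vertices of degree at most $2$ leaves a nonempty subgraph of minimum degree at least $3$. As $\kappa\le2^L$, breadth-first search in this subgraph finds a cycle of length $t\le2L$. Loops and pairs of parallel edges count as cycles.

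Orient the ties on the cycle as $x_j-x_j'$, so that $x_j'$ and $x_{j+1}$ are assigned to the same ball, with indices modulo $t$. Put
$$z=\sum_j(x_j-x_j')=\sum_j(x_{j+1}-x_j').$$
The first sum shows that $z\ne0$ and that $u_h(z)=0$ for all $h$. The second shows that $\|z\|_1\le2L\cdot6\rho=g$. This contradicts separation. ◀

### 6.2 Projections of faces of the matching polytope

▶ **Lemma 14.** *Let $G_0$ be a graph with a perfect matching, and let $I$ be a set of $d\le m$ edges. Let $c_1,\dots,c_\ell$ be nonnegative integer edge weights, of which some $g$, say $u_1,\dots,u_g$, are separating on $I$. Let $\mathcal M$ be the family of lexicographically maximum perfect matchings. Then $\dim\pi_I(\mathcal M)\le d/2$.*

**Proof.** Write $\pi=\pi_I$. If $d\le\rho$, any two points of $\pi(\mathcal M)$ are at distance at most $g$ and agree under every $u_h$, so they are equal. Assume from now on that $d>\rho$.

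*Step 1: potentials.* Add a new vertex $v_0$, joined to all the other vertices by edges of weight zero, and call the resulting graph $G=(V,E)$. Then $G-v$ has a perfect matching for every $v$.

Put $c=\sum_h\Lambda^{\ell-h}c_h$ for an integer $\Lambda>3\max_hc_h(E)$. Two vectors in $\{0,1,2,3\}^E$ with the same $c$-weight have the same $c_h$-weight for every $h$. The family $\mathcal M$ consists of the perfect matchings of $G-v_0$ of maximum $c$-weight.

Let $M_v$ be the perfect matching of $G-v$ of maximum $c$-weight, with equal weights resolved by one fixed infinitesimal perturbation as required in Lemma 11. For an edge $e=uv$, define
$$\hat e=e+M_u+M_v\in\{0,1,2,3\}^E,\qquad\lambda(e)=c(\hat e).$$
If a matching $M$ misses exactly the vertex $v$, then
$$\sum_{e\in M}\hat e=M+\sum_{u\ne v}M_u. \tag{3}$$
So $\lambda(M)\le\sum_uc(M_u)$, with equality exactly when $c(M)=c(M_v)$. Call $M$ *optimal* when equality holds. Every $M_v$ and every member of $\mathcal M$ is optimal.

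*Step 2: blossoms.* Add a large constant to $\lambda$ on every edge. The maximum weight matchings of $G$ are then exactly the optimal ones. Edmonds' matching LP has an optimal dual solution in which the odd sets with positive value form a laminar family [24, Chapter 25]. Each vertex is missed by an optimal matching, so all vertex variables of this solution are zero.

Let $\mathcal L$ be this laminar family together with $V$ and all singletons. The *level* of an edge is the smallest member of $\mathcal L$ containing both its ends. Call an edge *tight* if its dual constraint holds with equality. Write $E[S]$ for the set of edges inside $S$. The dual constraints and complementary slackness give:

- **(i)** Tight edges of the same level have the same value of $\lambda$.
- **(ii)** An optimal matching uses only tight edges, and has $(|S|-1)/2$ edges in $E[S]$ for every $S\in\mathcal L$.

Let $T\in\mathcal L$ and $u\in T$. By (ii), $M_u$ consists of a perfect matching of $T\setminus\{u\}$ and a perfect matching of $V\setminus T$. The second part must be the unique best one. Hence:

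- **(iii)** The matchings $M_u$ for $u\in T$ agree outside $E[T]$.

Put $d(T)=|I\cap E[T]|$. For each non-singleton $S\in\mathcal L$, declare one child with the largest $d(\cdot)$ *heavy* and the other children *light*. A light child $T$ of $S$ has $d(T)\le d(S)/2$. So each edge of $I$ lies inside at most $\log d\le L-1$ light sets, and
$$\sum_{T\text{ light}}d(T)\le(L-1)d. \tag{4}$$

*Step 3: generators of the face.* Fix a non-singleton $S\in\mathcal L$ with heavy child $H$. The tight edges of level $S$ define a multigraph on the children of $S$. For each connected component $C$ that remains after deleting $H$, let $E_C$ be the set of these edges that touch a child in $C$. The sets $E_C$ partition the tight edges of level $S$.

We claim that every optimal matching has exactly $|C|/2$ edges in $E_C$. By (ii), its edges of level $S$ form a matching on the children that misses exactly one child. For $M_v$ with $v\in H$, the missed child is $H$. It follows that every $|C|$ is even.

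Now take any optimal matching. If it misses $H$, the claim is clear. Otherwise $H$ is matched into some component $C_0$, and by parity the missed child lies in $C_0$. The matching then has $1+(|C_0|-2)/2=|C_0|/2$ edges in $E_{C_0}$, and it matches every other component perfectly. This proves the claim.

For a light set $T$, let $E_T$ be the set of tight edges that touch $T$ and whose level is the parent of $T$. If $E_T\neq\emptyset$, fix an edge $e_T=u_Tv_T\in E_T$ with $u_T\in T$.

Let $M,M'\in\mathcal M$. Both miss $v_0$, so (3) gives $M-M'=\sum_{e\in M}\hat e-\sum_{e\in M'}\hat e$. By the claim, this is a sum of differences $\hat e-\hat e'$ with $e,e'$ in a common $E_C$. Any two edges of $E_C$ are linked by a sequence of edges in which consecutive ones lie in a common $E_T$. Therefore
$$M-M'\in\operatorname{span}\{\hat e-\hat e_T:\ T\text{ light},\ e\in E_T\}. \tag{5}$$

*Step 4: the generators are ties of a set with a small cover.* Let $X$ be the union of the sets
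$$X_0=\{\pi(e+M_v):e\in E,\ v\in V\}\quad\text{and}\quad X_T=\{\pi(\hat e_T-M_u):u\in T\},$$
where $T$ ranges over the light sets with $E_T\ne\emptyset$. For $e=uv\in E_T$ with $u\in T$, we have
$$\hat e-\hat e_T=(e+M_v)-(\hat e_T-M_u).$$
By (i), $c(\hat e)=c(\hat e_T)$, and so $u_h(\hat e)=u_h(\hat e_T)$ for every $h$. As the $u_h$ vanish outside $I$, the vector $\pi(\hat e-\hat e_T)$ is a tie of $X$.

By Lemmas 11 and 12, the points $\pi(M_v)$ are covered by at most $7Ld/\rho$ balls of radius $\rho$. Enlarge these balls to radius $3\rho$. They then cover $X_0$.

They also cover each $X_T$ with $d(T)\le\rho$. Indeed,
$$\hat e_T-M_u=M_{v_T}+e_T+(M_{u_T}-M_u),$$
and $\|\pi(M_{u_T}-M_u)\|_1\le d(T)$ by (iii). So each point of $X_T$ is within distance $\rho+1$ of $\pi(M_{v_T})$.

If $d(T)>\rho$, then by (iii) the set $X_T$ is a translate of the negative of $\{M_u\cap I\cap E[T]:u\in T\}$. By Lemmas 11 and 12, it is covered by at most $7Ld(T)/\rho$ further balls.

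By (4), the total number of balls is
$$\kappa\le\frac{7L}{\rho}\big(d+(L-1)d\big)=\frac d4.$$
Lemma 13 and (5) now give $\dim\pi(\mathcal M)<2\kappa\le d/2$. ◀

### 6.3 Faces of the parity base polytope

Let $p_0$ be the least prime greater than $\max(m,g)$. For $I\subseteq[m]$ and $h\in[g]$, define
$$u^I_h(i)=\begin{cases}i^{\,h-1}\bmod p_0&\text{if }i\in I,\\0&\text{otherwise.}\end{cases}$$
These functions are separating on $I$. Indeed, a nonzero $z$ with $\|z\|_1\le g$ is nonzero modulo $p_0$ and has at most $g$ nonzero entries. Any $g$ or fewer columns of the Vandermonde matrix $(i^{h-1})_{h\in[g],\,i\in[m]}$ are independent modulo $p_0$.

▶ **Theorem 15.** *Consider a linear matroid parity instance over any field that has a parity base, and let $I\subseteq[m]$. Take any list of nonnegative integer weight functions that includes $u_1^I,\dots,u_g^I$, and let $\mathcal A$ be the family of lexicographically minimum parity bases. Then $\dim\pi_I(\mathcal A)\le|I|/2$.*

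**Proof.** Let the list be $w_1,\dots,w_\ell$. Put $w=\sum_h\Lambda^{\ell-h}w_h$ with $\Lambda>\max_hw_h([m])$. Comparing subsets of $[m]$ by $w$ is the same as comparing them lexicographically.

Let $\Gamma$ be the graph of Theorem 5 for $w$. Identify $i$ with $e_i$, and extend each $w_h$ by zero to the other edges. For $B\in\mathcal A$, the matching given by Theorem 5(a) has weight $w([m])-w(B)$. By Theorem 5(b), it belongs to the family $\mathcal M$ of lexicographically maximum perfect matchings of $\Gamma$. Hence $\pi_I(\mathcal A)\subseteq\mathbf 1-\pi_I(\mathcal M)$, and Lemma 14 applies. ◀

## 7 Proof of Theorem 2

Let $\mathcal A$ be a nonempty family of subsets of $[m]$. Let $\chi_i:\mathcal A\to\mathbb F$ be the indicator of containing $i$, and define
$$I(\mathcal A)=\{i\in[m]:\chi_i\notin\operatorname{span}_{\mathbb F}(1,\chi_1,\dots,\chi_{i-1})\}.$$
The functions $1$ and $\chi_i$ for $i\in I(\mathcal A)$ form a basis of the span of $1,\chi_1,\dots,\chi_m$. In particular, $I(\mathcal A)=\emptyset$ exactly when $\mathcal A$ has one member.

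**Algorithm 1** Finding a canonical lexicographically minimum parity base.

**Input:** Pairs $(a_i,b_i)$ for $i\in[m]$, and weight functions $w_1,\dots,w_\ell$.
**Output:** A lexicographically minimum parity base, if a parity base exists.

1. $f\leftarrow f_0$. If $f=0$, report that there is no parity base and stop.
2. For $h=1,\dots,\ell$: set $f\leftarrow\operatorname{in}_{w_h}f$.
3. Repeat the following phase $L$ times:
   - $I\leftarrow I(\operatorname{supp}f)$.
   - For $h=1,\dots,g$: set $f\leftarrow\operatorname{in}_{u^I_h}f$.
4. Output the unique member of $\operatorname{supp}f$.

As written, Algorithm 1 makes no random choices, so its output is a function of the input. We first prove that it is correct. We then show that a randomized parallel algorithm reproduces its output with high probability.

**Correctness.** Let $\mathcal A_j$ be the support of $f$ after $j$ phases, and put $I_j=I(\mathcal A_j)$. The family $\mathcal A_0$ consists of the lexicographically minimum parity bases for the input weights, and $\mathcal A_{j+1}\subseteq\mathcal A_j$.

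On $\mathcal A_{j+1}$, the functions $1$ and $\chi_i$ for $i\in I_j$ still span all the $\chi_i$. The rank of a $0/1$ matrix over $\mathbb F$ is at most its rank over $\mathbb Q$. So Theorem 15 gives
$$|I_{j+1}|\le\dim\pi_{I_j}(\mathcal A_{j+1})\le|I_j|/2.$$
Since $m<2^L$, we get $I_L=\emptyset$. Thus $\mathcal A_L$ has a single member.

**Implementation over a finite field.** Work in an extension $\mathbb K$ of $\mathbb F$ with $N^c\le|\mathbb K|\le N^{O(c)}$, for a large constant $c$. A field of this size can be constructed in NC by exhaustive search. Passing to $\mathbb K$ changes neither the parity bases nor the sets $I(\mathcal A)$.

The test in line 1 is one random evaluation of (1). We store $f$ by a description. It stays tame by Lemmas 6 and 7, and Theorem 10 performs each of the $\ell+gL=\ell+O(\log^4m)$ updates.

To compute $I(\operatorname{supp}f)$, note that the linear dependencies among $1,\chi_1,\dots,\chi_m$ on $\operatorname{supp}f$ are exactly those among the polynomials
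$$f,\ x_1\partial_1f,\ \dots,\ x_m\partial_mf.$$
Since $x_i\partial_if=f-f|_{x_i=0}$, we can evaluate these polynomials by Lemma 9. By Fact 4, the set $I(\operatorname{supp}f)$ can then be read from the ranks of $m+1$ nested submatrices of one matrix of values.

In line 4, $f$ is a single term. An index $i$ belongs to the output exactly when $f$ vanishes at the point with $x_i=0$ and all other coordinates $1$.

The total time is $(\ell+1)\log^{O(1)}N$ with $N^{O(1)}$ processors. The total failure probability is $N^{O(1)}/|\mathbb K|$, where the exponent does not depend on $c$. If no step fails, we obtain the output of Algorithm 1. The descriptions depend on the random bits, but the polynomials they describe do not.

**Implementation over $\mathbb Q$.** Scale the vectors so that they are integral. Choose a random prime $p\in[N^c,2N^c]$, and run the finite field algorithm on the instance modulo $p$.

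Let $\mathcal B'$ be the family of parity bases modulo $p$. All its members are parity bases over $\mathbb Q$, so the answer is correct when there are none over $\mathbb Q$. Otherwise, let $\mathcal A_j$ and $I_j$ refer to Algorithm 1 over $\mathbb Q$. We show that with high probability the run modulo $p$ has the same output.

For each $j\le L$, fix $|I_j|+1$ members of $\mathcal A_j$ on which the functions $1$ and $\chi_i$, $i\in I_j$, form a nonsingular matrix. Let $\Delta$ be the product of the determinants of these matrices and of $\det A_B$ over all the fixed members $B$. This is a nonzero integer with $N^{O(1)}$ bits that does not depend on $p$. So $p$ divides $\Delta$ with probability at most $N^{O(1)-c}$.

Assume that $p\nmid\Delta$. Then each $\mathcal A_j\cap\mathcal B'$ contains the fixed members and is nonempty. We claim that the run modulo $p$ has support $\mathcal A_j\cap\mathcal B'$ after $j$ phases. This holds for $j=0$, because $\mathcal B'$ contains a member of $\mathcal A_0$.

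Suppose it holds for $j$. For each $i$, consider the rank over $\mathbb F_p$ of $1,\chi_1,\dots,\chi_i$ on $\mathcal A_j\cap\mathcal B'$. It is at most their rank over $\mathbb Q$ on $\mathcal A_j$, which is $1+|I_j\cap[i]|$. The fixed matrix is nonsingular modulo $p$, so the rank is also at least this number.

Hence both runs compute the same set $I_j$ and apply the same weights. Since $\mathcal A_{j+1}\cap\mathcal B'\ne\emptyset$, the new support modulo $p$ is $\mathcal A_{j+1}\cap\mathcal B'$. This proves the claim. For $j=L$, it says that the two outputs agree. ◀

## 8 Proof of Theorem 3

We use the matroids behind the classical oracle lower bounds for matroid parity [19, 16]. Put $n=\lfloor m/2\rfloor$, and let $\mathcal F$ be a nonempty family of $n$-subsets of $[m]$. Declare every set of $2n$ elements to be a base, except the unions of $n$ pairs whose index set is not in $\mathcal F$.

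Two excluded sets share at most $2n-2$ elements, so this defines a sparse paving matroid. Its parity bases are the members of $\mathcal F$. The rank of a set $X$ is $\min(|X|,2n)$, except that the excluded sets have rank $2n-1$.

Let $t=\binom mn$, and let $\mathcal F_1$ consist of all the $n$-subsets. Let $B_j$ be the canonical output of the algorithm on $\mathcal F_j$, and put $\mathcal F_{j+1}=\mathcal F_j\setminus\{B_j\}$. This gives a decreasing chain $\mathcal F_1\supset\dots\supset\mathcal F_t$ of nonempty families with distinct canonical outputs. Along the chain, the answer to any fixed independence, rank or weighted-decision query changes at most once.

By averaging, some fixed random string produces the canonical output for at least $2t/3$ of the indices $j$. Fix this string. We claim that after $i$ rounds, $[t]$ splits into at most $(q+1)^i$ intervals, on each of which all the answers so far agree.

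This holds for $i=0$. On one interval the algorithm asks the same queries in the next round. Each of these at most $q$ queries cuts the interval at most once, which proves the claim. So the algorithm has at most $(q+1)^r$ different outputs along the chain, and $(q+1)^r\ge2t/3$.

For the upper bound, let $P,Q\subseteq[m]$ be disjoint. Assign weight $0$ to the pairs in $P$, weight $2$ to those in $Q$, and weight $1$ to the rest. If the matroid has rank $2n'$, a parity base has weight at most $n'-|P|$ exactly when it contains $P$ and avoids $Q$. So one query tests whether a partial solution can be extended. In each round, test all ways of deciding the next $\lceil\log m\rceil$ pairs, and keep the first that can be extended. This takes $O(m/\log m)$ rounds of $O(m)$ queries. ◀
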